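\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{proposition}[property]{Proposition}

\let\emptyset\varnothing
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cmin}{\underline{\mathcal{C}}}
\newcommand{\Cmax}{\overline{\mathcal{C}}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Climbing to the greatest fixed point of\\ relational concept analysis:\\
polynomial delay for existential scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
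Relational concept analysis (RCA) builds concept lattices from formal contexts linked by relations.
When the relations are circular, several families of lattices may be acceptable, and RCA returns the least one.
The greatest one contains every concept of every acceptable family, but the algorithm proposed for it starts by scaling one attribute per set of objects.
We show that, under existential scaling, the greatest solution can be reached from below.
We define an augmentation that strictly enlarges every other acceptable solution.
At most $\log_2 N$ augmentations are needed, where $N$ is the number of concepts of the result.
This gives an algorithm that lists the concept extents with polynomial delay, keeping them in memory.
The algorithm extends to containment scaling, to `at most $k$' scaling for fixed $k$, and to any polynomial-time scaling of relations that lie on no cycle of contexts.
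In all these cases, one can decide whether RCA has missed a concept in time linear in the number of concepts that RCA returns and polynomial in the data.
We also determine the threshold scaling operations for which this is possible.
With universal scaling, the greatest solution is computable in output-polynomial time if and only if $\mathrm{P}=\mathrm{PSPACE}$.
With `at least 2' scaling, or with existential scaling on some relations and universal scaling on others, no output-polynomial algorithm exists.
In contrast, the least solution can be listed with polynomial delay for all polynomial-time scaling operations.
\end{abstract}

\noindent\textbf{Keywords:} formal concept analysis -- relational concept analysis -- greatest fixed point -- circular dependency -- polynomial delay

\section{Introduction}

Formal concept analysis (FCA) turns a table of objects and attributes into the lattice of all its concepts \citep{ganter1999}.
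This lattice may be exponentially larger than the table.
FCA is nevertheless usable, because its concepts can be listed with polynomial delay \citep{ganter2010}: the cost of an analysis is governed by the number of concepts that the data actually contain.

Relational concept analysis (RCA) applies FCA to several tables whose objects are related \citep{rouane2013}.
A concept of one table gives rise to attributes in another, through a scaling operation.
For instance, each concept of journals yields, by existential scaling, the attribute `has published in one of these journals' for authors.
The new attributes create new concepts, and the process is repeated until it is stable.

When relations are circular, this process may miss concepts.
A group of authors may consist of those who publish in a group of journals, which in turn consists of the journals that publish these authors.
Each of the two concepts defines the other, but neither has a reason to appear first.
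\citet{euzenat2023,euzenat2025} identified this phenomenon and defined the \emph{acceptable solutions}, which may contain such concepts.
He proved that they form a lattice whose least element is the result of RCA.
Its greatest element contains every concept that occurs in some acceptable solution.
It is thus the complete analysis of the data, as the concept lattice is in FCA.
It is needed when the relevant concepts may be self-supporting, as in link key extraction \citep{atencia2020,atencia2021}.

The algorithm given by Euzenat for the greatest solution works from above.
It scales an attribute for every set of objects and then removes the unsupported ones.
It therefore takes exponential time even when the result has two concepts.
The same holds for his test of whether RCA has missed anything, which compares the two extreme solutions.
The question is whether the completeness gained through the greatest fixed point must be paid for by the loss of output-sensitive computation.

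\medskip

This report answers that question.
For existential scaling, the greatest solution can be built from below.
We add one object to each known concept and solve a single system of equations on the resulting sets.
Either this produces a larger acceptable solution, or the current solution is already the greatest (Theorem~\ref{th:augment}).
Logarithmically many such steps suffice, and each can be performed in time linear in the number of concepts, up to a factor polynomial in the data.
Hence the greatest solution can be listed with polynomial delay (Theorem~\ref{th:delay}).
This remains true with containment scaling, with `at most $k$' scaling for fixed $k$, and with any polynomial-time operation outside the cycles of contexts.
In these cases, certifying that RCA has missed nothing costs only a polynomial factor more than writing down its result (Proposition~\ref{prop:unique}).

The restriction on operations is necessary.
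We classify all finite sets of operations that compare a number of successors with a threshold, when one operation is chosen for each relation (Theorem~\ref{th:limit}).
If some operation can require two successors, an output-polynomial algorithm implies $\mathrm{P}=\mathrm{PSPACE}$.
If, in addition, some operation can require some successors without requiring all, no such algorithm exists.
This obstacle is specific to the greatest solution.
The least one can be listed with polynomial delay for all polynomial-time operations (Proposition~\ref{prop:sat}), and it has at most four concepts per lattice in the hard instances.

We first set up the notation and discuss related work (Section~\ref{sec:prelim}), and then give two examples (Section~\ref{sec:examples}).
Section~\ref{sec:sat} provides a fast saturation procedure.
Section~\ref{sec:augment} introduces augmentation, and Section~\ref{sec:list} assembles the algorithm.
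Section~\ref{sec:limit} establishes its limits.

\section{Preliminaries and related work}\label{sec:prelim}

\subsection{Relational contexts and scaling operations}

A \emph{relational context} consists of finitely many formal contexts $K^0_x=\langle G_x,M^0_x,I^0_x\rangle$, $x\in X$, and a finite set $R$ of relations.
The sets $G_x$ are finite, non-empty and disjoint.
$R_{x,z}$ is the set of relations $r\subseteq G_x\times G_z$, and $r(g)$ is the set of successors of $g$.
The \emph{dependency graph} has an edge from $x$ to $z$ for each $r\in R_{x,z}$.
A relation is \emph{circular} if its edge lies on a cycle, possibly a loop.
The size of the input is denoted by $n$.

An \emph{attribute extent} is the set of objects having a given initial attribute.
For $A\subseteq G_x$, $\alpha(A)$ is the intersection of the attribute extents containing $A$.
The empty intersection is always $G_x$.

As in \citep{rouane2013,dolques2026}, each relation $r\in R_{x,z}$ carries a scaling operation.
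This determines a map $f_r:2^{G_z}\to 2^{G_x}$, where $f_r(C)$ is the set of objects having the attribute scaled from a concept of extent $C$.
Throughout, operations come from a fixed finite set $\Omega$, and $f_r(C)$ is computable in time polynomial in $n$.

\citet{euzenat2023} applies every operation of $\Omega$ to every relation.
This amounts to taking one copy of each relation per operation, so all our algorithms apply to that setting.
The two settings coincide when $\Omega$ has one element.

\begin{definition}[Threshold operations]
A \emph{threshold operation} is given by a function $\theta:\mathbb{N}\to\mathbb{N}$, with
\[ f_r(C)=\{g \mid |r(g)\cap C|\geq\theta(|r(g)|)\}. \]
It is \emph{conjunctive} if $2\leq\theta(d)\leq d$ for some $d$.
It is \emph{disjunctive} if $1\leq\theta(d)\leq d-1$ for some $d$.
\end{definition}

The usual operations of this kind \citep{rouane2013,braud2018} are the following.
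\begin{center}
\begin{tabular}{llcc}
operation & $\theta(d)$ & conjunctive & disjunctive\\ \hline
unqualified existential & $1$ if $d=0$, else $0$ & no & no\\
existential ($\exists$) & $1$ & no & yes\\
universal ($\forall$) & $d$ & yes & no\\
strict universal & $\max(1,d)$ & yes & no\\
at least $k$, for $k\geq 2$ & $k$ & yes & yes\\
at least a fraction $p$, for $0<p<1$ & $\max(1,\lceil pd\rceil)$ & yes & yes
\end{tabular}
\end{center}

\begin{definition}[Additive and negative relations]
A relation $r$ is \emph{additive} if $f_r(A\cup B)=f_r(A)\cup f_r(B)$ for all $A,B$.
It is \emph{negative} if it carries one of the \emph{negative operations}, for which $g\in f_r(C)$ means
\begin{itemize}
\item $C\subseteq r(g)$ (containment), or
\item $\emptyset\neq C\subseteq r(g)$ (strict containment), or
\item $|r(g)\cap C|\leq k$ (at most $k$).
\end{itemize}
\end{definition}

A threshold operation that is not conjunctive has $\theta(d)\leq 1$ or $\theta(d)>d$ for each $d$, so it makes every relation additive.
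The existential link key condition of \citet{atencia2020} is additive too, since it is existential scaling along a product of two relations.

Both kinds of relations have small witnesses.
Let $b$ be one more than the largest $k$ such that `at most $k$' is in $\Omega$, and let $b=1$ if there is no such $k$.

\begin{property}[Small witnesses]\label{prop:witness}
Let $r\in R_{x,z}$ and $E\subseteq G_z$.
\begin{enumerate}
\item If $r$ is additive, then $f_r$ is monotone, and for each $A\subseteq f_r(E)$ there is $T\subseteq E$ with $|T|\leq|A|$ and $A\subseteq f_r(T)$.
\item If $r$ is negative and $h\in G_x\setminus f_r(E)$, then there is $T\subseteq E$ with $|T|\leq b$ such that $f_r(E)\subseteq f_r(Y)$ and $h\notin f_r(Y)$ whenever $T\subseteq Y\subseteq E$.
\end{enumerate}
\end{property}
\begin{proof}
If $E=\emptyset$, take $T=\emptyset$ in both cases. Assume $E\neq\emptyset$.
(1) Monotony is immediate. Since $f_r(E)=\bigcup_{e\in E}f_r(\{e\})$, it suffices to choose one $e$ per element of $A$.
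(2) The map $f_r$ reverses inclusion on non-empty sets, so it suffices to find a non-empty $T$ with $h\notin f_r(T)$.
Take one element of $E\setminus r(h)$ for the containment operations, and $k+1$ elements of $E\cap r(h)$ for `at most $k$'.
\end{proof}

\subsection{Acceptable solutions as families of extents}

A \emph{family} is an indexed set $\cC=\{\cC_x\}_{x\in X}$ with $\cC_x\subseteq 2^{G_x}$.
Families are ordered by componentwise inclusion, and $|\cC|=\sum_x|\cC_x|$.
The family of all sets is $\top$.
Each set is understood to belong to a given context, whose index we usually omit.

\begin{definition}[Acceptable and supported families]
$\Phi(\cC)_x$ is the set of all intersections of attribute extents of $K^0_x$ and sets $f_r(C)$ with $r\in R_{x,z}$ and $C\in\cC_z$.
A family $\cC$ is \emph{acceptable} if $\cC=\Phi(\cC)$, and \emph{supported} if $\cC\subseteq\Phi(\cC)$.
The \emph{saturation} $\sat(\cB)$ is the least family $\cC\supseteq\cB$ with $\Phi(\cC)\subseteq\cC$.
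\end{definition}

$\Phi(\cC)$ consists of the concept extents of the contexts scaled from $\cC$.
In an acceptable solution of \citet{euzenat2023}, the relational attributes are exactly those scaled from the concepts of the solution, and concepts are named by their extents.
Such solutions therefore correspond to the fixed points of $\Phi$, with the same order.

The function $\Phi$ is monotone whatever the operations are.
By \citep{tarski1955}, it has a least fixed point $\Cmin=\sat(\emptyset)$ and a greatest fixed point $\Cmax$.
These are the results of Euzenat's $\underline{\mathrm{RCA}}$ and $\overline{\mathrm{RCA}}$.
The sequence $\Phi^t(\top)$ decreases and equals $\Cmax$ for $t\geq|\top|$.

\begin{property}[Supported families extend to solutions]\label{prop:support}
If $\cB$ is supported, then $\sat(\cB)$ is acceptable. In particular, $\cB\subseteq\Cmax$.
\end{property}
\begin{proof}
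The sequence $\Phi^t(\cB)$ increases to a fixed point.
By monotony, it stays within any $\cC\supseteq\cB$ with $\Phi(\cC)\subseteq\cC$.
Its limit is thus $\sat(\cB)$.
\end{proof}

Let $\gamma(A)$ be the least member of $\Cmax$ containing $A$, and let $\gamma_t(A)$ be the least member of $\Phi^t(\top)$ containing $A$.
By the definition of $\Phi$,
\begin{align}
\gamma(A)&=\alpha(A)\cap\bigcap\{f_r(E)\mid E\in\Cmax,\ A\subseteq f_r(E)\},\label{eq:gamma}\\
\gamma_{t+1}(A)&=\alpha(A)\cap\bigcap\{f_r(E)\mid E\in\Phi^t(\top),\ A\subseteq f_r(E)\},\qquad \gamma_0(A)=A.\label{eq:gammat}
\end{align}
In such formulas, $r$ ranges over the relations starting from the context of $A$.
The \emph{rank} of $C\in\Cmax$ is the least size of a set $A$ with $\gamma(A)=C$.
The following bound is well known for closure systems.

\begin{property}[Ranks are logarithmic]\label{prop:rank}
Every member of $\Cmax$ has rank at most $\log_2|\Cmax|$.
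\end{property}
\begin{proof}
Let $A$ be a smallest set with $\gamma(A)=C$.
Suppose that $A',A''\subseteq A$ have the same closure and that $a\in A'\setminus A''$.
Then $a\in\gamma(A\setminus\{a\})$, which contradicts minimality.
So the $2^{|A|}$ subsets of $A$ have distinct closures.
\end{proof}

\subsection{Output-sensitive algorithms}

We use random access machines and list concepts by their extents.
An intent may be exponentially long, but any attribute can be tested against an extent in polynomial time.
An algorithm is \emph{output-polynomial} if it runs in time polynomial in $n$ and in the number of outputs.
It has \emph{polynomial delay} if it spends time $\poly(n)$ before the first output, between two outputs and after the last \citep{johnson1988}.

We call an algorithm \emph{steady} if, for some polynomial $p$, the time elapsed is always at most $(j+1)p(n)$, where $j$ is the number of distinct outputs found so far.
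A steady algorithm gives polynomial delay by a standard buffering argument \citep[see][]{strozecki2023}: put the outputs in a queue and release one every $p(n)+1$ steps.

\subsection{Related work}

The closest work is \citep{euzenat2023,euzenat2025}, to which we owe the semantics and the problem.
The classical RCA algorithm is due to \citet{rouane2013}.
\citet{bazin2019} compute the neighbourhood of a concept on demand, and \citet{dolques2026} study convergence when lattices are replaced by AOC-posets.
These works concern the process that starts from the initial contexts.
We know of no earlier output-sensitive algorithm for the greatest solution.

The intersections of a given list of sets can be enumerated with a delay polynomial in the size of that list \citep{ganter2010,mary2019}.
This does not give polynomial delay for RCA, where every output adds sets to the list.
\citet{capelli2021} remove a similar dependency for monotone DNF formulas, also by storing outputs.
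\citet{mueller2023} enumerates the fixed points of monotone maps.
His uniqueness test iterates the map from both ends of the lattice, and here the upper end is exponentially large.

Under existential scaling, a supported family is a model of a cyclic $\mathcal{EL}$ terminology under the descriptive semantics \citep{baader2003}.
\citet{baader2008} describe sets of objects through products of graphs, under the greatest fixed-point semantics of $\mathcal{EL}$.
Choosing one successor per object, as in Property~\ref{prop:witness}(1), is the idea behind such products.
For single objects, the least fixed point of Section~\ref{sec:augment} is analogous to the relation by which \citet{nowakowski1983} solve the game of cop and robber.
Our addition is that known concepts can stand for the sets of objects that generate them.

\section{Examples}\label{sec:examples}

Both examples have one context and one relation $r$, scaled existentially.
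The first shows what has to be found.

\begin{example}[Missed concepts; from \citealp{euzenat2023}]\label{ex:four}
Let $G=\{a,b,c,d\}$, without attributes, and let $r(a)=r(b)=\{a,b\}$, $r(c)=\{d\}$ and $r(d)=\{c\}$.
Writing sets as words,
\[ \Cmin=\{abcd\}\qquad\text{and}\qquad\Cmax=\{abcd,abc,abd,ab,cd,c,d,\emptyset\}. \]
The sets $abc$ and $abd$ are the images of each other by $f_r$.
Adding only one of them to $\Cmin$ does not give a supported family.
\end{example}

The second shows that even the least solution needs a new algorithm.
Cycles of prime lengths are used in a similar way by \citet{guimaraes2023}.

\begin{example}[Many iterations]\label{ex:primes}
Let $r$ consist of disjoint directed cycles whose lengths are the first $k$ primes $p_1,\dots,p_k$.
Let one attribute mark one object in each cycle.
By the Chinese remainder theorem, $\Cmin$ consists of $G$ and the $\prod_i(p_i+1)$ sets with at most one object per cycle.
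Each iteration of the classical algorithm finds only one new set with exactly one object per cycle.
There are thus at least $\prod_i p_i\geq(|\Cmin|-1)/(k+1)$ iterations.
Rebuilding the lattice each time has a cost at least quadratic in $|\Cmin|/(k+1)$.
\end{example}

\section{Saturation with polynomial delay}\label{sec:sat}

In this section the scaling operations are arbitrary.
We must close a growing family under intersection without comparing each new set with all previous ones.
For that purpose, intersections are propagated along a sparse graph.

Number the objects of each context as $1,\dots,m$, and write $[i]=\{1,\dots,i\}$.
For each context, the procedure maintains \emph{found} sets, \emph{nodes}, and \emph{arcs} between nodes.
A node is a set $S$ of objects, and it has a \emph{value} $v(S)$, initially $G_x$.
At the start, the found sets are the sets $G_x$, the attribute extents and the members of a given family $\cB$.
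The following rules are applied until none has any effect.
\begin{enumerate}
\item If $C$ is found, then so is $f_r(C)$, for each relation $r$ ending in the context of $C$.
\item If $C$ is found and $0\leq i\leq m$, then $(C\cap[i])\cup B$ is a node for each set $B$ of at most two objects, and $v(C\cap[i])$ is replaced by $v(C\cap[i])\cap C$.
\item The value of every node is found.
\item If $S$ and $S\cup\{h\}$ are distinct nodes, there is an arc $S\to S\cup\{h\}$.
\item If $S$ is a node with largest element $i$ and $C=v(S\setminus\{i\})$, there is an arc $S\to(C\cap[i-1])\cup\{i\}$.
\item If there is an arc $S\to T$, then $v(S)$ is replaced by $v(S)\cap v(T)$.
\end{enumerate}
A value is recorded as found, and its nodes are created, as soon as it appears.
Nothing is ever deleted.
In Rule~5, $S\setminus\{i\}=S\cap[i-1]$ is a node, because it comes from the same found set as $S$.

\begin{property}[Values are closures]\label{prop:values}
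When the procedure stops, $v(S)$ is the least found set containing $S$, for every node $S$.
\end{property}
\begin{proof}
Two invariants hold throughout: $S\subseteq v(S)$ for each node, and $S\subseteq T$ for each arc $S\to T$.
Since $v(S)$ is found, it remains to show that $v(S)\subseteq A$ for each found set $A\supseteq S$.

Fix $A$. If $S=\emptyset=A\cap[0]$, Rule~2 gives the result.
Otherwise we use induction on the largest element $i$ of $S$ and, for a given $i$, downward induction on $|S|$.

Let $C=v(S\setminus\{i\})$ and $P=C\cap[i-1]$.
By the first induction, $C\subseteq A$, so $S\subseteq P\cup\{i\}\subseteq A\cap[i]$.
By Rules~5 and~6, $v(S)\subseteq v(P\cup\{i\})$.
If $P\cup\{i\}=A\cap[i]$, Rule~2 concludes.
Otherwise choose $h\in(A\cap[i-1])\setminus P$.
The set $P\cup\{h,i\}$ is a node, since $C$ is found.
It is included in $A$, has largest element $i$, and is larger than $S$.
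By the second induction its value is included in $A$.
Rules~4 and~6 then give $v(P\cup\{i\})\subseteq A$.
\end{proof}

For a family $\cC$ closed under intersections and for $C\in\cC_x\cup\{\emptyset\}$, let $C\vee g$ be the least member of $\cC_x$ containing $C\cup\{g\}$.
These sets form the \emph{join table} of $\cC$.
The table gives the Hasse diagram, because the upper covers of an extent $C$ are the minimal sets $C\vee g$ with $g\notin C$.

\begin{proposition}[Steady saturation]\label{prop:sat}
For any polynomial-time scaling operations, the procedure computes $\sat(\cB)$ and its join table, and it is steady.
It remains steady if new sets are later added to $\cB$ and the run is resumed.
In particular, $\Cmin$ can be listed with polynomial delay.
\end{proposition}
\begin{proof}
Values are intersections of found sets, so every found set belongs to $\sat(\cB)$.

Conversely, let $A$ and $A'$ be found sets of one context when the procedure stops.
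By Property~\ref{prop:values}, $v(\emptyset)\subseteq A\cap A'$, so there is a maximal found set $C\subseteq A\cap A'$.
If there were $g\in(A\cap A')\setminus C$, then $v(C\cup\{g\})$ would be a larger one.
Hence $A\cap A'$ is found.
With Rule~1 and the initialisation, this shows that the found family $\cC$ satisfies $\Phi(\cC)\subseteq\cC$.
Thus $\cC=\sat(\cB)$, and $C\vee g=v(C\cup\{g\})$.

For the running time, store sets in binary tries and pending rule applications in a work list.
Each found set is processed once by Rules~1 and~2, and creates $O(m^3)$ nodes.
The value of a node changes at most $m$ times.
Hence a node has at most $m$ outgoing arcs from Rule~4 and at most $m+1$ from Rule~5.
These two rules are checked, by $O(m)$ look-ups, when a node is created or its value changes.
Rule~6 is applied to an arc when it is created and when the value of its target changes, so at most $m+1$ times.
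Charge this work to the source of the arc, and charge each node to the found set that created it.
At any moment, all the work done is then charged to sets already found, at $\poly(n)$ each.
This does not depend on when the members of $\cB$ are supplied.
\end{proof}

\section{Reaching the greatest solution from below}\label{sec:augment}

Saturation cannot leave an acceptable solution.
We now define an operation that can.
Throughout this section, all relations are additive and $\cC$ is an acceptable family.

\subsection{The augmentation function}

\begin{definition}[Probes and assignments]
A \emph{probe} of $\cC$ is a pair $\langle C,B\rangle$ with $C\in\cC_x\cup\{\emptyset\}$, $B\subseteq G_x$ and $|B|\leq 1$.
An \emph{assignment} $u$ gives each probe a set with $C\cup B\subseteq u(C,B)\subseteq G_x$.
For an assignment $u$, let
\begin{equation}\label{eq:psi}
\Psi(u)(C,B)=\alpha(C\cup B)\cap\bigcap\{f_r(u(D,B'))\mid C\subseteq f_r(D),\ B\subseteq f_r(B')\},
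\end{equation}
where $\langle D,B'\rangle$ ranges over the probes of the context in which $r$ ends.
\end{definition}

Assignments form a finite lattice under pointwise inclusion.
Each $f_r$ is monotone, so every term of~\eqref{eq:psi} contains $C\cup B$, and $\Psi(u)$ is an assignment.
The conditions that select the terms do not depend on $u$, so $\Psi$ is monotone.

\begin{definition}[Augmentation]
Let $u_\cC$ be the least fixed point of $\Psi$.
The \emph{augmentation} $\cC^+$ is the saturation of the family made of $\cC$ and the values of $u_\cC$.
\end{definition}

\begin{property}[Augmentation preserves acceptability]\label{prop:plus}
$\cC^+$ is acceptable. In particular, all values of $u_\cC$ belong to $\Cmax$.
\end{property}
\begin{proof}
By~\eqref{eq:psi}, each value of $u_\cC$ is an intersection of attribute extents and of images of values of $u_\cC$.
So these values form a supported family.
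Its union with $\cC$ is supported, and Property~\ref{prop:support} applies.
\end{proof}

\subsection{The only fixed point of augmentation}

A new concept may need the support of many other new concepts.
However, by Property~\ref{prop:witness}(1), it never needs the support of a concept of higher rank.
The missing concepts of least rank can therefore be found together.

\begin{proposition}[Augmentation gains one rank]\label{prop:gain}
Let $k\geq 0$, and suppose that $\cC$ contains all members of $\Cmax$ of rank less than $k$.
Then $\cC^+$ contains all members of $\Cmax$ of rank at most $\max(k,1)$.
\end{proposition}
\begin{proof}
Call a set \emph{low} if it is empty or is a member of $\Cmax$ of rank less than $k$.
By assumption, every low set is the first component of probes.
Define an assignment $w$ by $w(C,B)=\gamma(C\cup B)$ if $C$ is low, and $w(C,B)=G_x$ otherwise.

We show that $\Psi(w)\leq w$.
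Only probes $\langle C,B\rangle$ with $C$ low need attention.
Let $h\in\alpha(C\cup B)\setminus\gamma(C\cup B)$.
We must find a term of~\eqref{eq:psi} that omits $h$.
By~\eqref{eq:gamma}, there are $r$ and $E\in\Cmax$ with
\[ C\cup B\subseteq f_r(E)\qquad\text{and}\qquad h\notin f_r(E). \]
By Property~\ref{prop:witness}(1), there is $B'\subseteq E$ with $|B'|\leq 1$ and $B\subseteq f_r(B')$.

There is also a low set $D\subseteq E$ with $C\subseteq f_r(D)$.
If $C=\emptyset$, take $D=\emptyset$.
Otherwise $C=\gamma(A)$ with $|A|<k$.
Choose $A'\subseteq E$ with $|A'|\leq|A|$ and $A\subseteq f_r(A')$, and take $D=\gamma(A')$.
Then $D$ is low and $D\subseteq E$.
The set $f_r(D)$ belongs to $\Cmax$ and contains $A$, so it contains $\gamma(A)=C$.

Thus $f_r(w(D,B'))$ is a term of $\Psi(w)(C,B)$.
Since $w(D,B')=\gamma(D\cup B')\subseteq E$, this term omits $h$.
This proves $\Psi(w)\leq w$, and hence $u_\cC\leq w$.

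On the other hand, $u_\cC(C,B)$ belongs to $\Cmax$ (Property~\ref{prop:plus}) and contains $C\cup B$.
Therefore $u_\cC(C,B)=\gamma(C\cup B)$ whenever $C$ is low.
Taking $C=\emptyset$ gives all members of rank at most $1$.
Any other member of rank at most $k$ is $\gamma(A\cup\{g\})=\gamma(\gamma(A)\cup\{g\})$ with $|A|<k$, so it is the value of the probe $\langle\gamma(A),\{g\}\rangle$.
\end{proof}

\begin{theorem}[Augmentation theorem]\label{th:augment}
Suppose that all relations are additive, for instance existentially scaled.
An acceptable family $\cC$ is the greatest one if and only if all values of $u_\cC$ belong to $\cC$.
From any acceptable family, at most $\log_2|\Cmax|$ augmentations reach $\Cmax$, and all intermediate families are acceptable.
\end{theorem}
\begin{proof}
Intermediate families are acceptable by Property~\ref{prop:plus}.
The assumption of Proposition~\ref{prop:gain} is void for $k=0$.
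By induction, after $j\geq 1$ augmentations the family contains all members of $\Cmax$ of rank at most $j$.
Property~\ref{prop:rank} gives the bound, the case $|\Cmax|=1$ being trivial.

If all values of $u_\cC$ belong to $\cC$, then $\cC^+=\cC$, so the sequence of augmentations is constant and $\cC=\Cmax$.
The converse follows from Property~\ref{prop:plus}.
\end{proof}

\begin{example}[Augmentation]
Start from $\cC=\{abcd\}$ in Example~\ref{ex:four}.
The probes $\langle\emptyset,\{a\}\rangle$ and $\langle\emptyset,\{b\}\rangle$ grow to $ab$.
The probes $\langle\emptyset,\{c\}\rangle$ and $\langle\emptyset,\{d\}\rangle$ hold each other at $c$ and $d$, and $\langle\emptyset,\emptyset\rangle$ stays empty.
So $\cC^+=\{abcd,ab,c,d,\emptyset\}$.
In the second augmentation, $\langle ab,\{c\}\rangle$, $\langle ab,\{d\}\rangle$ and $\langle c,\{d\}\rangle$ yield $abc$, $abd$ and $cd$.
This completes $\Cmax$.
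\end{example}

\subsection{The cost of an augmentation}

The system~\eqref{eq:psi} may have a number of terms quadratic in $|\cC|$.
We share terms along the join table, as is done in fast zeta transforms on lattices \citep{bjorklund2016}.

\begin{proposition}[Probes are solved in linear time]\label{prop:cost}
Given $\cC$ and its join table, with the attribute extents marked, $u_\cC$ can be computed in time $|\cC|\cdot\poly(n)$.
\end{proposition}
\begin{proof}
All attribute extents belong to $\cC$.
Hence $\alpha(C\cup\{g\})=\alpha(C\vee g)$.
Moreover, $\alpha(C)=C$ if $C$ is an attribute extent, and $\alpha(C)=\bigcap_{g\notin C}\alpha(C\vee g)$ otherwise.
This gives all sets $\alpha(C\cup B)$ within the bound, by decreasing size of $C$.

Call a term of~\eqref{eq:psi} \emph{direct} if $C=f_r(D)$ or $D=\emptyset$.
Let $\delta(u)(C,B)$ be the intersection of $\alpha(C\cup B)$ and the direct terms.
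For any other term, $f_r(D)$ belongs to $\cC$ and strictly contains $C$.
So it is also a term of $\langle C\vee g,B\rangle$ for some $g\notin C$.
Conversely, every term of $\langle C\vee g,B\rangle$ is a term of $\langle C,B\rangle$, and $\alpha$ is monotone.
Thus
\[ \Psi(u)(C,B)=\delta(u)(C,B)\cap\bigcap_{g\notin C}\Psi(u)(C\vee g,B). \]
It follows that every fixed point of $\Psi$ satisfies
\begin{equation}\label{eq:sparse}
u(C,B)=\delta(u)(C,B)\cap\bigcap_{g\notin C}u(C\vee g,B).
\end{equation}
Conversely, an assignment satisfying~\eqref{eq:sparse} has $u(C,B)=\Psi(u)(C,B)$, by downward induction on $|C|$.
So $u_\cC$ is the least assignment satisfying~\eqref{eq:sparse}.

This system has $|\cC|\cdot\poly(n)$ terms, because in a direct term either $C$ is determined by $r$ and $D$, or $D$ is empty.
Introduce a Boolean variable for each statement $h\in u(C,B)$ and each statement $h\in f_r(u(D,B'))$.
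A variable of the first kind is true if $h\in C\cup B$, and is otherwise a conjunction given by~\eqref{eq:sparse}.
A variable of the second kind is true if $h\in f_r(\emptyset)$.
Otherwise, by additivity, it is the disjunction of the statements $y\in u(D,B')$ with $h\in f_r(\{y\})$.
The least solution is the least model of a Horn formula of size $|\cC|\cdot\poly(n)$, which unit propagation finds in linear time \citep{dowling1984}.
\end{proof}

\section{Listing the greatest solution}\label{sec:list}

\subsection{Eliminating negative relations}

Negative relations can be replaced by polynomially many plain attributes.

\begin{definition}[Freezing]
\emph{Freezing} a relational context at a family $\cB$ deletes each negative relation $r\in R_{x,z}$ and adds the sets $f_r(B)$, for $B\in\cB_z$, as attribute extents of $K^0_x$.
The function and the greatest solution of the result are denoted by $\Phi_\cB$ and $\Cmax_\cB$.
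We set $\cB^*=\{\gamma(T)\mid |T|\leq b\}$.
\end{definition}

\begin{property}[Freezing preserves the greatest solution]\label{prop:freeze}
Whatever operations the other relations carry:
\begin{enumerate}
\item if $\cB\subseteq\Cmax_\cB$, then $\Cmax_\cB\subseteq\Cmax$;
\item $\Cmax_{\cB^*}=\Cmax$.
\end{enumerate}
\end{property}
\begin{proof}
(1) We have $\Cmax_\cB=\Phi_\cB(\Cmax_\cB)\subseteq\Phi(\Cmax_\cB)$, so Property~\ref{prop:support} applies.

(2) Let $r$ be negative and $E\in\Cmax$.
For each $h\notin f_r(E)$, let $T_h$ be given by Property~\ref{prop:witness}(2).
Since $T_h\subseteq\gamma(T_h)\subseteq E$, we get $f_r(E)=\bigcap_h f_r(\gamma(T_h))$.
As $\cB^*\subseteq\Cmax$, this gives $\Phi_{\cB^*}(\Cmax)=\Phi(\Cmax)=\Cmax$.
Thus $\cB^*\subseteq\Cmax\subseteq\Cmax_{\cB^*}$, and (1) gives equality.
\end{proof}

\begin{property}[Computing $\cB^*$]\label{prop:small}
If every relation is additive or negative, then $\cB^*$ is computable in polynomial time from the relations and the sets $\alpha(S)$ with $|S|\leq b$.
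\end{property}
\begin{proof}
Maintain a set $u(S)$ for each $S$ of size at most $b$, starting with $u(S)=S$.
Say that $\langle r,T\rangle$, with $|T|\leq b$, \emph{blocks} $h$ for $S$ if
\[ S\subseteq f_r(Y)\ \text{ and }\ h\notin f_r(Y)\qquad\text{whenever } T\subseteq Y\subseteq u(T). \]
It suffices to test $Y=T$, $Y=u(T)$ and the sets $T\cup\{y\}$ with $y\in u(T)$, because $f_r$ preserves or reverses inclusion on non-empty sets.
While some $h\in\alpha(S)\setminus u(S)$ is not blocked for $S$, add it to $u(S)$.
This takes polynomial time, as $b$ is fixed.

The inclusions $u(S)\subseteq\gamma(S)$ are invariant.
Indeed, let $h\in\alpha(S)\setminus\gamma(S)$.
By~\eqref{eq:gamma}, there are $r$ and $E\in\Cmax$ with $S\subseteq f_r(E)$ and $h\notin f_r(E)$.
Property~\ref{prop:witness} gives $T\subseteq E$ of size at most $b$ such that $S\subseteq f_r(Y)$ and $h\notin f_r(Y)$ for all $Y$ between $T$ and $E$.
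Since $u(T)\subseteq\gamma(T)\subseteq E$, the object $h$ is blocked.

At the end, $\gamma_t(S)\subseteq u(S)$ for all $S$, by induction on $t$.
This is clear for $t=0$.
If $h\notin u(S)$, then either $h\notin\alpha(S)$, or some $\langle r,T\rangle$ blocks $h$ and we may take $Y=\gamma_t(T)$.
In both cases $h\notin\gamma_{t+1}(S)$ by~\eqref{eq:gammat}.
Hence $u(S)=\gamma(S)$.
\end{proof}

\subsection{The algorithm}

When every relation is additive or negative, the algorithm is as follows.
\begin{enumerate}
\item Compute $\cB^*$ and freeze the relational context at $\cB^*$.
\item Compute $\cC=\sat(\emptyset)$.
\item Compute $u_\cC$.
\item If some values of $u_\cC$ are not in $\cC$, add them, resume saturation, and go to Step~3.
\item Return $\cC$.
\end{enumerate}

\begin{theorem}[The greatest solution with polynomial delay]\label{th:delay}
Fix a finite set of polynomial-time scaling operations.
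For relational contexts in which every circular relation is additive or negative, the extents of $\Cmax$ can be listed with polynomial delay.
The lattices, with their Hasse diagrams, are computed in time and space $|\Cmax|\cdot\poly(n)$.
\end{theorem}
\begin{proof}
Suppose first that all relations are additive or negative.
Step~1 takes polynomial time, preserves $\Cmax$ and leaves only additive relations (Properties~\ref{prop:freeze} and~\ref{prop:small}).
By Theorem~\ref{th:augment}, every set found belongs to $\Cmax$ and the result is $\Cmax$.
Saturation is steady (Proposition~\ref{prop:sat}).
Step~3 is executed at most $n+1$ times, since ranks are at most $n$.
Each execution, with the tests of Step~4, costs $\poly(n)$ per extent already found (Proposition~\ref{prop:cost}).
So the whole algorithm is steady.

In general, process the strongly connected components of the dependency graph, each after all those that it points to.
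Replace each relation $r$ leaving the current component by the attribute extents $f_r(C)$, where $C$ ranges over the extents already computed for its codomain.
The remaining relations of the component are circular, so the algorithm applies to it.

The resulting family is a fixed point of $\Phi$.
It also contains $\Cmax$, by induction on components.
Indeed, if this holds for earlier components, then the restriction of $\Cmax$ to the current one is supported in its modified relational context.

The number of added attributes is at most $|R|$ times the number of extents already found.
They are read once to initialise saturation, and once for each of the polynomially many sets $\alpha(S)$ of Step~1.
Step~3 only uses their marks.
The algorithm therefore remains steady.
\end{proof}

\begin{proposition}[Certifying the result of RCA]\label{prop:unique}
Under the assumptions of Theorem~\ref{th:delay}, time $|\Cmin|\cdot\poly(n)$ suffices either to establish that $\Cmin$ is the only acceptable solution, or to produce an extent of an acceptable solution that is not in $\Cmin$.
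\end{proposition}
\begin{proof}
Compute $\Cmin$ by Proposition~\ref{prop:sat}.
Then list $\Cmax$, and stop at the first extent outside $\Cmin$.
At most $|\Cmin|+1$ extents are listed.
If none is new, then $\Cmin=\Cmax$, and every acceptable solution lies between these two.
\end{proof}

\section{The limit: conjunctive operations}\label{sec:limit}

A conjunctive operation allows one object to require several witnesses, so Property~\ref{prop:witness}(1) fails.
We show that this is an obstacle for any algorithm.
Let \textsc{Missed Concept} be the following problem: given a relational context \emph{and the list of extents of $\Cmin$}, is $\Cmax\neq\Cmin$?

The reductions must control all self-supporting sets, including those unrelated to the intended encoding.
In negative instances, none may survive except the trivial ones.

\subsection{Move systems}

We start from a variant of propositional planning \citep{bylander1994}, with no initial state and no goal.

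\begin{definition}[Move system]
Let $V$ be the set of literals over finitely many variables.
A \emph{state} is a maximal consistent subset of $V$.
A \emph{move} $a=\langle p_a,q_a\rangle$ is a pair of non-empty consistent sets of literals such that every variable of $p_a$ occurs in $q_a$.
It applies to a state $s$ if $p_a\subseteq s$, and leads to the state $s\cdot a$ obtained by overwriting $s$ with $q_a$.

A \emph{move system} consists of two non-empty sets of moves $\Delta_0$ and $\Delta_1$.
$W_0$ is the set of all states.
$W_{t+1}$ is the set of states from which some move of $\Delta_0$ and some move of $\Delta_1$ both lead into $W_t$.
The system is \emph{live} if no $W_t$ is empty.
\end{definition}

\begin{property}[Liveness is hard]\label{prop:live}
Liveness is EXPTIME-hard. It is PSPACE-hard when $\Delta_0=\Delta_1$.
\end{property}
\begin{proof}
The sets $W_t$ decrease to the largest set $W$ in which every state has a move of each $\Delta_j$ that stays in $W$.

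EXPTIME is alternating polynomial space \citep{chandra1981}.
Take such a machine and an input.
We may assume that each non-halting configuration has two transitions, numbered $0$ and $1$, and that all computations halt in fewer than $2^\ell$ steps, with $\ell$ polynomial.
States encode in binary the control state, the head position, the tape and an $\ell$-bit clock.

For each transition, head position and $i\leq\ell$, there is a move that performs the transition and changes the $i$ lowest clock bits from $01^{i-1}$ to $10^{i-1}$.
Moves of existential control states are put in both sets.
For universal control states, the moves of transition $j$ are put in $\Delta_j$.
Both sets also contain a \emph{restart} move.
It applies when the control state is accepting, and overwrites the whole state with $s_0$, the initial configuration with clock $0$.

If the input is accepted, take the nodes of an accepting computation tree, with their depths as clock values.
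They form a subset of $W$.

Conversely, suppose $W\neq\emptyset$.
Then there is an infinite sequence of moves within $W$.
All moves but restart increase the clock, so a restart occurs and $s_0\in W$.
By induction from the leaves of the computation tree, every node whose state is in $W$ is accepting.
Hence the input is accepted.

For a deterministic polynomial-space machine, the construction gives $\Delta_0=\Delta_1$.
\end{proof}

\subsection{From moves to relations}

A relation is \emph{total} if every object of its domain has a successor.
A family is \emph{trivial} if each of its components is $\{\emptyset,G_x\}$.

\begin{proposition}[Liveness as a missed concept]\label{prop:reduce}
From a move system, one can build in polynomial time a relational context with total relations, such that $\Cmin$ is trivial, and $\Cmax\neq\Cmin$ if and only if the system is live.
It has three contexts.
One relation is existential and gives two successors to each object; the others are universal.
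If $\Delta_0=\Delta_1$, one context and universal relations suffice.
\end{proposition}
\begin{proof}
Let $G_1=V$, $G_2=V\times\{0,1\}$ and $G_3=V\times V$.
The only attribute belongs to the first context and has an empty extent.
Write $\bar\lambda$ for the opposite of a literal $\lambda$.
The relations are the following.
\begin{itemize}
\item For each $j$ and $a\in\Delta_j$, a universal relation $r_{a,j}\subseteq G_2\times G_1$.
It relates $\langle\mu,i\rangle$ to $\lambda$ if $\bar\lambda\in q_a$, or if $i=j$ and $\mu\in p_a\cup(\{\lambda\}\setminus q_a)$.
\item An existential relation $r'\subseteq G_3\times G_2$.
It relates $\langle\lambda,\mu\rangle$ to $\langle\lambda,0\rangle$ and $\langle\mu,1\rangle$.
\item A universal relation $r''\subseteq G_1\times G_3$.
It relates $\nu$ to $\langle\lambda,\mu\rangle$ if $\nu\in\{\lambda,\mu\}$ or $\mu=\bar\lambda$.
\end{itemize}
These relations are total, so their maps send empty sets to empty sets and full sets to full sets.
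Hence $\Cmin$ is trivial.

We reason on the complements of extents, called \emph{gaps}.
Gaps are closed under unions.
A universal relation $r$ maps a gap $Y$ to the gap $\{g\mid r(g)\cap Y\neq\emptyset\}$, and this map preserves unions.

Say that $Y\subseteq V$ \emph{fits} $a$ if no literal of $Y$ is opposite to one of $q_a$.
In that case, let $Y^a=p_a\cup(Y\setminus q_a)$, the regression of $Y$ in the sense of planning.
This set is non-empty, and it is consistent if $Y$ is.
For any state $s$,
\begin{equation}\label{eq:regress}
a\text{ applies to }s\text{ and }Y\subseteq s\cdot a
\quad\Longleftrightarrow\quad
Y\text{ fits }a\text{ and }Y^a\subseteq s.
\end{equation}
Let $\cY_0$ consist of the singletons of $V$.
Let $\cY_{t+1}$ consist of the consistent sets $Y^a\cup Z^{a'}$, where $Y,Z\in\cY_t$, $Y$ fits $a\in\Delta_0$, and $Z$ fits $a'\in\Delta_1$.
By~\eqref{eq:regress} and induction, a state belongs to $W_t$ if and only if it includes a member of $\cY_t$.
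Since these members are consistent, $W_t$ is empty exactly when $\cY_t$ is.

We claim that the gaps of $\Phi^{3t}(\top)_1$ are the unions of members of $\cY_t\cup\{V\}$.
This is clear for $t=0$.
Assume it for $t$, and follow the next three applications of $\Phi$ around the cycle.
\begin{enumerate}
\item The relation $r_{a,j}$ maps a non-empty gap $Y$ to $Y^a\times\{j\}$ if $Y$ fits $a$, and to $G_2$ otherwise.
The latter happens for $Y=V$.
So the gaps of the second context are the unions of sets among $G_2$ and the $Y^a\times\{j\}$, with $Y\in\cY_t$ fitting $a\in\Delta_j$.
\item The relation $r'$ maps the gap $(U_0\times\{0\})\cup(U_1\times\{1\})$ to $U_0\times U_1$.
Products distribute over unions.
So the gaps of the third context are the unions of sets among $G_3$ and the $Y^a\times Z^{a'}$, with $Y,Z\in\cY_t$ fitting $a\in\Delta_0$ and $a'\in\Delta_1$ respectively.
\item The relation $r''$ maps $G_3$ to $V$.
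Since $Y^a$ and $Z^{a'}$ are non-empty and consistent, it maps their product to $Y^a\cup Z^{a'}$ if this union is consistent, and to $V$ otherwise.
\end{enumerate}
This proves the claim.

Members of $\cY_t$ differ from $\emptyset$ and $V$.
Hence $\Cmax_1=\{\emptyset,V\}$ if and only if some $\cY_t$ is empty, that is, if and only if the system is not live.
The first component of an acceptable family determines the other two, so the equivalence follows.

If $\Delta_0=\Delta_1$, keep only the first context.
For each move $a$, take a universal relation that relates $\mu$ to $\lambda$ if $\bar\lambda\in q_a$ or $\mu\in p_a\cup(\{\lambda\}\setminus q_a)$.
It maps a non-empty gap $Y$ to $Y^a$ if $Y$ fits $a$, and to $V$ otherwise.
Let $\cY_{t+1}$ now consist of the sets $Y^a$ with $Y\in\cY_t$ fitting $a$.
The gaps of $\Phi^t(\top)$ are then the unions of members of $\cY_t\cup\{V\}$, and~\eqref{eq:regress} gives the conclusion as before.
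\end{proof}

\subsection{Other threshold operations}

\begin{proposition}[Changing the operations]\label{prop:simulate}
If $\Omega$ contains a conjunctive operation, the one-context instances of Proposition~\ref{prop:reduce} can be translated in polynomial time into instances over $\Omega$.
If $\Omega$ also contains a disjunctive operation, so can the three-context instances.
The translation preserves whether $\Cmin=\Cmax$, and the new least solution has at most four extents per context.
\end{proposition}
\begin{proof}
\emph{At most two successors.}
Let $r\subseteq G_x\times G_z$ be total and universal, and let $m=|G_z|$.
Add contexts $H_1,\dots,H_m$ without attributes, each a disjoint union of a copy of $G_x$ and a copy of $G_z$.
Replace $r$ by the following universal relations.
In $H_1$, the copy of $y\in G_z$ points to $y$, and the copy of $g\in G_x$ points to the first successor of $g$.
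In $H_{i+1}$, each object points to its copy in $H_i$, and the copy of $g\in G_x$ also points to the copy of its $(i+1)$th successor, if there is one.
Finally, $g$ points to its copy in $H_m$.

The composition of these relations is $r$.
Universal scaling preserves all intersections.
So, in an acceptable family, the extents of each $H_i$ are just the images of those of the preceding context.
Acceptable families thus correspond bijectively, and the least one remains trivial.
Every relation now gives each object of its domain one or two successors.

\smallskip
\emph{Twins.}
We may replace each object by a fixed number of twins, having the same attributes and successors.
Acceptable extents never separate twins.
We can therefore treat each class of twins as one object, and use multisets of successors of bounded size.

\smallskip
\emph{First case: no operation of $\Omega$ satisfies $1<\theta(d)<d$ for any $d$.}
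Then a conjunctive operation has $\theta(d)=d$ for some $d\geq 2$.
It acts as $\forall$ once the successors of each object are repeated to form a multiset of size $d$.
Likewise, a disjunctive operation has $\theta(d')=1$ for some $d'\geq 2$, and acts as $\exists$.
Acceptable families again correspond bijectively.

\smallskip
\emph{Second case: some operation satisfies $1<k=\theta(d)<d$.}
We use only this operation.
We may start from a three-context instance, since a move system with $\Delta_0=\Delta_1$ has one too.
First insert a copy $G_0$ of $G_1$, without attributes and related to $G_1$ by the identity, and redirect to $G_0$ the other relations ending in $G_1$.
This does not affect the solutions.
Every cycle passes through $G_1$, and only one relation starts from $G_1$.

Add two objects $\one$ and $\zero$ to each context.
Define the multisets of successors as follows, where exponents are multiplicities and $y,z$ are the former successors, possibly equal.
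\begin{center}
\begin{tabular}{ll}
from $G_0$, the copy of any $y$, including $\one$ and $\zero$ & $[y,\one^{k-1},\zero^{d-k}]$\\
in another relation, formerly universal & $[y,z,\one^{k-2},\zero^{d-k}]$\\
in another relation, formerly existential & $[y,z,\one^{k-1},\zero^{d-k-1}]$\\
in another relation, the objects $\one$ and $\zero$ & $[\one^d]$ and $[\zero^d]$
\end{tabular}
\end{center}
There is one exception, in the relation starting from $G_1$.
There, $\one$ has no successor if $\theta(0)=0$, and $\zero$ has no successor if $\theta(0)>0$.
The attribute extents of $G_1$ become $\emptyset$, $\{\one\}$ and $G_1\setminus\{\zero\}$.

Call a set \emph{clean} if it is empty, or full, or contains $\one$ but not $\zero$.
Clean sets are closed under intersection.
By the table, every scaling map sends clean sets to clean sets, and acts on their old objects as the old map did.
Let $\pi$ delete $\one$ and $\zero$, and let $\Phi'$ be the new function.
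Then, for every family $\cC$ of clean sets,
\begin{equation}\label{eq:project}
\Phi'(\cC)\text{ is a family of clean sets}\qquad\text{and}\qquad\pi(\Phi'(\cC))=\Phi(\pi(\cC)).
\end{equation}

Every new acceptable family consists of clean sets.
Indeed, the exception ensures that an extent of $G_1$ containing $\zero$ also contains $\one$.
The relation from $G_0$ maps a set containing both to the full set, because $k\leq d-1$.
It maps a set containing neither to the empty set, because $k>1$.
So all extents of $G_0$ are clean.
This propagates through the other contexts and back to $G_1$.

Iterating~\eqref{eq:project} from the empty family, and from the family of all clean sets, now shows that $\pi$ maps the new least and greatest solutions onto the old ones.
In particular, the new ones differ if the old ones do.
The old least solution is trivial, and the only clean sets with empty or full projection are $\emptyset$, $\{\one\}$, $G_x\setminus\{\zero\}$ and $G_x$.
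This gives the bound of four extents.

Finally, suppose that the old greatest solution is trivial too.
In $G_1$ all four sets are present because of the attributes.
So the new least and greatest solutions agree on $G_1$.
They then agree everywhere, since every cycle passes through $G_1$.
\end{proof}

\subsection{Classification}

\begin{property}[Polynomial space without disjunction]\label{prop:pspace}
If $\Omega$ consists of negative operations and non-disjunctive threshold operations, then $\gamma$ is computable in polynomial space.
\end{property}
\begin{proof}
Suppose first that no relation is negative.
For each $d$, we have $\theta(d)=0$ or $\theta(d)\geq d$.
For $r\in R_{x,z}$, let $N_r(g)$ be empty if $\theta(|r(g)|)=0$, and $r(g)$ otherwise.
Let $N_r(A)=\bigcup_{g\in A}N_r(g)$.
Then $A\subseteq f_r(E)$ if and only if $A\subseteq f_r(G_z)$ and $N_r(A)\subseteq E$.

By~\eqref{eq:gammat}, $h\notin\gamma_{t+1}(A)$ therefore holds exactly when $h\notin\alpha(A)$ or, for some $r$ with $A\subseteq f_r(G_z)$,
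\[ h\notin f_r(G_z)\qquad\text{or}\qquad h'\notin\gamma_t(N_r(A))\text{ for some }h'\in N_r(h). \]
A nondeterministic algorithm follows this recursion from $t=|\top|$, storing only $A$, $h$ and $t$ in binary.
By the theorem of \citet{savitch1970}, $\gamma$ is computable in polynomial space.

In general, Property~\ref{prop:freeze} shows that $E\in\Cmax$ if and only if $\cB\cup\{E\}\subseteq\Cmax_\cB$ for some family $\cB$.
Moreover, $\cB$ need not have more members than there are sets of at most $b$ objects.
This is decidable in polynomial space by the first part.
One then obtains $\gamma(A)$ by running through all $E\supseteq A$.
\end{proof}

\begin{theorem}[When the greatest solution is output-polynomial]\label{th:limit}
Let $\Omega$ be a fixed finite set of polynomial-time threshold operations and negative operations.
Consider the relational contexts in which each relation carries an operation chosen from $\Omega$.
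\begin{enumerate}
\item If $\Omega$ contains no conjunctive operation, then $\Cmax$ can be listed with polynomial delay, and \textsc{Missed Concept} is in $\mathrm{P}$.
\item If $\Omega$ contains a conjunctive operation and no disjunctive one, then $\Cmax$ is computable in output-polynomial time if and only if $\mathrm{P}=\mathrm{PSPACE}$, and \textsc{Missed Concept} is PSPACE-complete.
\item If $\Omega$ contains a conjunctive operation and a disjunctive one, possibly the same, then no output-polynomial algorithm computes $\Cmax$, and \textsc{Missed Concept} is EXPTIME-complete.
\end{enumerate}
The lower bounds hold even when $\Cmin$ has at most four extents per context.
\end{theorem}
\begin{proof}
In case~(1), every relation is additive or negative, so Theorem~\ref{th:delay} and Proposition~\ref{prop:unique} apply.

\textsc{Missed Concept} is always in EXPTIME, by iterating $\Phi$ from $\top$.
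In case~(2), it is in PSPACE by Property~\ref{prop:pspace}.
Hardness in both cases follows from Property~\ref{prop:live} and Propositions~\ref{prop:reduce} and~\ref{prop:simulate}.
The reduction can supply $\Cmin$, which has at most four extents per context, by Proposition~\ref{prop:sat}.

Suppose that an algorithm computes $\Cmax$ in time $p(n,|\Cmax|)$ for a polynomial $p$.
Run it for $p(n,|\Cmin|)$ steps.
It stops with output $\Cmin$ if and only if $\Cmax=\Cmin$.
So \textsc{Missed Concept} is in $\mathrm{P}$.
In case~(2), this gives $\mathrm{P}=\mathrm{PSPACE}$.
In case~(3), it contradicts the time hierarchy theorem.

Finally, if $\mathrm{P}=\mathrm{PSPACE}$ in case~(2), then $\gamma$ is computable in polynomial time.
The NextClosure algorithm \citep{ganter2010} then lists its closed sets with polynomial delay.
\end{proof}

\section{Conclusion}

We asked whether the concepts that RCA misses on circular data can be recovered at a cost governed by their number.
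They can when circular relations use existential, containment or fixed `at most $k$' scaling.
The greatest solution is then listed with polynomial delay, like an ordinary concept lattice.
The reason is that, once the negative relations are frozen, a concept never needs the support of a concept of higher rank.
With conjunctive threshold operations, deciding whether any concept has been missed is already PSPACE-hard or EXPTIME-hard.

Several matters are not settled here.
Our algorithms keep all extents in memory, and we have not optimised their polynomial factors.
They list the concepts that occur in acceptable solutions, and not the acceptable solutions themselves.
The lower bounds use a number of relations that grows with the input.
For sets of several operations, they also rely on choosing one operation per relation.
Finally, the classification does not cover `at most $k$' scaling when $k$ is part of the input.

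Under existential scaling, every augmentation ends in an acceptable solution, and the $j$th one contains all concepts of the greatest solution generated by at most $j$ objects.
An analyst may thus stop at any step with a coherent result.
It would be worth studying on real data how many steps are useful.

\end{document}
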